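# Beating Tight Optimistic Estimates Requires Logarithmic Lookahead in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive subgroup discovery relies on optimistic estimates, which bound the quality of all refinements of a subgroup. Grosskreutz, Rüping and Wrobel determined the best estimates that use only the class counts of the subgroup itself. We ask how far these *tight* estimates can be improved by also using the class counts of all refinements with at most $r$ additional terms. For the Piatetsky-Shapiro, Split, Gini and $\chi^2$ quality functions, we construct databases with $N$ rows and $O(\log^3 N)$ attributes in which every subgroup has quality zero. Nevertheless, for some $r=\Omega(\log N)$, every such estimate returns a $1-o(1)$ fraction of the tight estimate at the root of a search without depth limit. The order $\log N$ is optimal. The proof gives two tables with $2^{O(r)}$ rows that agree on every set of $r$ columns, although one conjunction holds in almost all rows of the first and in no row of the second. The classical constructions yield $2^{O(r\log r)}$ distinct rows. For Piatetsky-Shapiro with balanced classes, we also determine the worst-case gain of lookahead one exactly, and that of lookahead two asymptotically.

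## 1 Introduction

Subgroup discovery [Klö96, Wro97] searches for conjunctions of attribute values that select many rows with an unusual class distribution. Exhaustive algorithms discard a branch of the search as soon as an *optimistic estimate* shows that it contains nothing good enough.

Grosskreutz, Rüping and Wrobel [GRW08] introduced the notion of a *tight* estimate and gave tight estimates for four standard quality functions. Their optimality is relative to a small amount of information about the subgroup, namely its size and its class distribution. A search algorithm usually knows more. An FP-tree [AP06] provides the class counts of all children of a node, and a little more work provides those of the grandchildren.

In itemset mining, such counts give strong bounds on the support of longer patterns [Bay98, CG02]. In particular, Calders and Goethals [CG02] showed that the uncertainty about a support, given the supports of all proper subsets, halves with every additional item. One might therefore hope that a few levels of lookahead expose a branch as useless whenever it is.

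In this paper we show that, in the worst case, the number of levels must be logarithmic in the number $N$ of rows. It is known that $\log_2N+1$ levels determine the data completely [KLS96, CG02]. We show that a constant fraction of this depth can leave the tight estimate essentially unchanged, even if no subgroup has positive quality. The bound is unconditional, and it allows the estimate unlimited computing time.

The difficulty lies in the number of rows. We need two tables that agree on every set of $r$ columns but differ greatly in the support of one long conjunction. There are two classical sources of such pairs:

| Construction | Columns | Rows | Difference in relative support |
|---|---|---|---|
| Parity [NS94] | $r+1$ | $2^r$ | $2^{-r}$ |
| Approximate inclusion-exclusion [LN90, NSz94, BIVW16] | $O(r^2)$ | $2^{O(r\log r)}$, weighted | constant |
| Theorem 1, for fixed $\varepsilon,\delta>0$ | $O(r^{2+\delta})$ | $2^{O(r)}$ | $1-\varepsilon$ |

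The row count in the second line comes from Carathéodory's theorem. That line reaches only $r=\Theta(\log N/\log\log N)$. We are not aware of an earlier construction with a constant difference and $2^{o(r\log r)}$ rows. A constant difference requires at least $2^r$ rows and $\Omega(r^2)$ columns.

Our contributions are (i) the construction in the last line of the table, (ii) the resulting lower bound for all four quality functions of [GRW08], whose order is optimal, and (iii) sharp bounds for lookahead one and two in the balanced Piatetsky-Shapiro case. The constants in (i) and (ii) are large, while (iii) is based on examples of realistic size.

Section 2 fixes the notation. Section 3 defines estimates with lookahead and proves the main results. Section 4 treats lookahead one and two, and Section 5 discusses related work and open questions.

## 2 Preliminaries

### 2.1 Subgroups and Their Quality

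A *database* has $N$ rows. Each row has a value for every attribute and belongs to one of $c$ classes. The class distribution of the database is $\boldsymbol p_0$, and we assume that every class occurs.

A *term* is a condition $(a=v)$ on an attribute. A *description* $s$ is a set of terms, and its *subgroup* consists of the rows that satisfy all of them. Every $s'\supseteq s$ is a *refinement* of $s$. We write $\boldsymbol m(s)=(m_1,\dots,m_c)$ for the class counts of the subgroup, $n=\sum_i m_i$ for its size, and $\boldsymbol p=\boldsymbol m/n$ for its class distribution. We consider the following quality functions $q$.

| Name | Classes | $q(\boldsymbol m)$ |
|---|---|---|
| Piatetsky-Shapiro | 2 | $n(p_1-p_{01})$ |
| Split | any | $n\sum_i(p_i-p_{0i})^2$ |
| Gini | any | $\frac{n}{N-n}\sum_i(p_i-p_{0i})^2$ |
| Pearson's $\chi^2$ | any | $n\sum_i(p_i-p_{0i})^2/p_{0i}$ |

The quality is zero if $n=0$ or $n=N$. We call a database *null* if it has two classes and every subgroup contains equally many rows of both. In a null database all subgroups have quality zero.

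### 2.2 The Tight Optimistic Estimate

An *optimistic estimate* for $s$ is an upper bound on $\mathrm{opt}(s)=\max_{s'\supseteq s}q(s')$. By Lemmas 1 and 2 of [GRW08], for each of the four functions the best quality of an arbitrary subset of the subgroup is
$$oe^*(s)=\max\{q(\boldsymbol m'):\ m'_i\in\{0,m_i(s)\}\text{ for all }i\}.\tag{1}$$
This is the tight optimistic estimate. For Piatetsky-Shapiro it equals $m_1(1-p_{01})$.

## 3 Optimistic Estimates with Lookahead

We first extend tightness to estimates that see more than one subgroup. We then reduce the lower bound to a statement about tables, prove that statement, and show that its parameters are close to optimal.

### 3.1 A Definition of Tightness with Respect to Short Refinements

**Definition 1.** *The $r$-view of a description $s$ in a database consists of the attributes and their domains, $s$, $N$, $\boldsymbol p_0$, and the counts $\boldsymbol m(s')$ for all $s'\supseteq s$ with $|s'\setminus s|\le r$. An $r$-lookahead estimate is a function of the $r$-view that is at least $\mathrm{opt}(s)$, for every database and every $s$.*

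The search is often limited in depth, in which case a smaller estimate suffices. The next definition covers this case as well.

**Definition 2.** *The tight $r$-lookahead estimate with depth limit $k$, written $oe^{[r,k]}(s)$, is the maximum of $q(s')$ over all databases that give $s$ the same $r$-view and all $s'\supseteq s$ with $|s'\setminus s|\le k$. We write $oe^{[r]}$ if $k=\infty$.*

An estimate must return the same value on databases with the same view. Hence $oe^{[r]}$ is the smallest $r$-lookahead estimate, and
$$\mathrm{opt}(s)\le oe^{[r+1]}(s)\le oe^{[r]}(s)\le oe^*(s).$$
Likewise, a lower bound on $oe^{[r,k]}$ applies to every function of the $r$-view that is valid for refinements with at most $k$ additional terms.

### 3.2 A Lower Bound for Piatetsky-Shapiro, Split, Gini and Pearson's $\chi^2$

A *table* over a finite set $U$ of columns is a multiset of subsets of $U$, called rows. A row $x$ stands for the attribute values $a_u=1$ for $u\in x$ and $a_u=0$ for $u\notin x$. The empty rows are thus the ones selected by $\{(a_u=0):u\in U\}$.

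Two tables are *$r$-equivalent* if, for every $T\subseteq U$ with $|T|\le r$, they have the same number of rows that contain $T$. By inclusion-exclusion, this holds if and only if every description of at most $r$ terms selects equally many rows in both.

**Theorem 1.** *For every $\delta>0$ there is a constant $C\ge2$ with the following property. Let $r\ge1$ and $H\ge C^r$ be integers, and let $r^{-1/2}\le\varepsilon\le1$. Then there are $r$-equivalent tables $X$ and $Y$, with $H$ rows each and at most $Cr^{2+\delta}/\varepsilon$ columns, such that $X$ has no empty row and $Y$ has at least $(1-\varepsilon)H$ empty rows.*

The proof is given in Section 3.3. The theorem yields hard databases for arbitrary class proportions, both in the subgroup and in the database.

**Theorem 2.** *Let $q$ be one of the four quality functions, and let $\delta,C,r,H,\varepsilon$ be as in Theorem 1. Let $0\le m_i\le N_i$ be integers with $N_i\ge1$, for $i=1,\dots,c$. Then there are a database with class counts $(HN_1,\dots,HN_c)$ and a description $s$ with class counts $(Hm_1,\dots,Hm_c)$ such that:*

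*(a) every refinement of $s$ that selects a row has the same class distribution as $s$, and $\mathrm{opt}(s)\le\max\{q(s),0\}$;*

*(b) $oe^{[r,k]}(s)\ge(1-\kappa\varepsilon)\,oe^*(s)$ for every $k\ge Cr^{2+\delta}/\varepsilon$.*

*Here $\kappa=1$ for Piatetsky-Shapiro, Split and $\chi^2$. For Gini, $\kappa=N/(N-n)$ if the size $n$ of $s$ is less than $N$, and $\kappa=2$ if $n=N$. In all cases $\kappa$ is independent of $r$ and $H$.*

*Proof.* Take $X$ and $Y$ from Theorem 1. In the subgroup, the rows of class $i$ are $m_i$ copies of the table $X$. The other rows of the database are arbitrary. One further attribute $a$ marks the subgroup, and $s=\{(a=1)\}$. If there are no other rows, we omit $a$ and take $s=\emptyset$.

Every refinement of $s$ has counts $\lambda\,\boldsymbol m(s)$ for some $0\le\lambda\le1$. For a fixed class distribution, each quality function is a constant times a nonnegative increasing function of the size. This proves (a).

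For (b), let $\boldsymbol m^*$ attain the maximum in (1), and let $n^*$ be its size. Form a second database by replacing $X$ with $Y$ in all classes $i$ with $m^*_i>0$. Since $X$ and $Y$ are $r$-equivalent, the $r$-view of $s$ does not change. In the second database, the refinement $s\cup\{(a_u=0):u\in U\}$ has counts $\lambda\boldsymbol m^*$, where $\lambda\ge1-\varepsilon$ is the fraction of empty rows in $Y$. Hence $oe^{[r,k]}(s)\ge q(\lambda\boldsymbol m^*)$.

For Piatetsky-Shapiro, Split and $\chi^2$ we have $q(\lambda\boldsymbol m^*)=\lambda q(\boldsymbol m^*)$, and (b) follows.

The Gini quality equals $\|\boldsymbol m-n\boldsymbol p_0\|_2^2/(n(N-n))$, so a set of rows and its complement have the same quality. If $s$ covers the whole database, we may therefore choose $n^*\le N/2$. In both cases $N/(N-n^*)\le\kappa$, and
$$q(\lambda\boldsymbol m^*)=\Big(1-\frac{(1-\lambda)N}{N-\lambda n^*}\Big)q(\boldsymbol m^*)\ge(1-\kappa\varepsilon)\,oe^*(s).\qquad\square$$

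The two databases have the same rows outside the subgroup. The bound therefore holds even if the estimate may read all of these rows.

**Corollary 1.** *For every sufficiently large even $N$ there are a null database with $N$ rows and $O(\log^3N)$ binary attributes, and an $r=\Omega(\log N)$, such that for all four quality functions*
$$oe^{[r]}(\emptyset)\ge\big(1-O(1/\sqrt{\log N})\big)\,oe^*(\emptyset).$$

*Proof.* Apply Theorem 2 with $c=2$, $m_i=N_i=1$, $H=N/2$, $\delta=1/2$, $r=\lfloor\log_CH\rfloor$ and $\varepsilon=r^{-1/2}$. $\square$

### 3.3 A Construction of Equivalent Tables with Few Rows

We encode a pair of tables by a multilinear polynomial $\psi=\sum_{x\subseteq U}\psi_xz^x$, where $z^x=\prod_{u\in x}z_u$. The positive coefficients give the rows of $Y$, and the negative ones give the rows of $X$. At the all-ones point $\boldsymbol 1$, the derivative with respect to the variables in $T$ is
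$$\partial_T\psi(\boldsymbol1)=\sum_{x\supseteq T}\psi_x.\tag{2}$$
So we want $\psi$ to vanish to order greater than $r$ at $\boldsymbol 1$. The number of rows is governed by the common denominator of the coefficients.

We write $\|f\|$ for the sum of the absolute values of the coefficients of $f$. Note that $\|fg\|\le\|f\|\,\|g\|$.

The idea is to start from $1-\frac1{|U|}\sum_uz_u$, which vanishes to order one. We repeatedly replace such a factor by an average of products of several factors of the same kind, and we discard terms of small norm. The number of factors grows geometrically. A factor that is $j$ rounds from the end contributes only $O(j)$ bits to the denominator, so $O(r)$ bits suffice in total.

A single replacement rests on the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $M\ge2$ be an integer, $0<\eta\le1$ and $\Lambda=\lceil\ln(8M/\eta)\rceil$. There are an integer $A$ with $2\le A\le80M^2\Lambda^2/\eta$, and a list $\mathcal J$ of at most $A^{2A}$ tuples $(J_1,\dots,J_M)$ of pairwise disjoint nonempty subsets of $\mathbb Z_A$, such that*
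$$\Big\|\,1-\frac1A\sum_{a\in\mathbb Z_A}y_a\;-\;\mathbb E_{\mathcal J}\prod_{j=1}^M(1-y^{J_j})\Big\|\le\eta.$$
*The expectation is over a uniformly chosen entry of the list.*

**Blocks.** Suppose that parameters $(M_i,\eta_i)$ are given for $i=1,\dots,L$, and let $A_i$ and $\mathcal J_i$ come from Lemma 1. The set of columns is the abelian group
$$U=\mathbb Z_{A_1}\times\dots\times\mathbb Z_{A_L}.$$
Let $G_i$ be the group of elements whose first $i$ coordinates are zero. Thus $G_0=U$ and $G_L=\{0\}$.

An *$i$-block* is a nonempty set $B\subseteq U$ that meets every coset of $G_i$ in at most one point. Its *region* is $B+G_i$, and its *factor* is
$$F_i(B)=1-\frac1{|G_i|}\sum_{t\in G_i}z^{B+t}.$$
This polynomial is multilinear, uses only variables from the region, has norm $2$, and vanishes at $\boldsymbol1$. Finally, put
$$D_i=A_i\,|\mathcal J_i|\,|G_i|^{A_i}.$$

**Lemma 2.** *Let $B$ be an $(i-1)$-block, where $1\le i\le L$. Then $F_{i-1}(B)=g+e$ for multilinear polynomials $g$ and $e$ in the variables of $B+G_{i-1}$ such that:*

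*(a) $\|e\|\le\eta_i$, $\|g\|\le3$, and $e$ has no constant term;*

*(b) $g$ is a convex combination of products $F_i(B_1)\cdots F_i(B_{M_i})$, with weights that are multiples of $1/D_i$. In each product, the $B_j$ are $i$-blocks whose regions are pairwise disjoint subsets of $B+G_{i-1}$;*

*(c) $D_ig$ and $D_ie$ have integer coefficients.*

*Proof.* For $a\in\mathbb Z_{A_i}$, let $v_a\in U$ have $a$ in coordinate $i$ and zeros elsewhere. Choose $t_a\in G_i$ independently and uniformly, and put $K_a=B+v_a+t_a$.

The points $u+v_a+t_a$, for $u\in B$ and $a\in\mathbb Z_{A_i}$, lie in pairwise distinct cosets of $G_i$. Indeed, different $u$ give different cosets of $G_{i-1}$, and for the same $u$, different $a$ give different $i$-th coordinates. Consequently, for every entry of $\mathcal J_i$, the sets $B_j=\bigcup_{a\in J_j}K_a$ are $i$-blocks with pairwise disjoint regions inside $B+G_{i-1}$. Define
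$$g=\mathbb E_t\,\mathbb E_{\mathcal J_i}\prod_{j=1}^{M_i}(1-z^{B_j}),\qquad e=F_{i-1}(B)-g.$$

If $a$ is uniform, then $v_a+t_a$ is uniform in $G_{i-1}$. Therefore
$$F_{i-1}(B)=\mathbb E_t\Big(1-\frac1{A_i}\sum_az^{K_a}\Big).$$
Substituting $y_a=z^{K_a}$ in Lemma 1 and averaging over $t$ gives $\|e\|\le\eta_i$, and hence $\|g\|\le3$. Both $g$ and $F_{i-1}(B)$ have constant term $1$. This proves (a).

For (b), fix an entry of $\mathcal J_i$ and elements $\tau_1,\dots,\tau_{M_i}\in G_i$. The sets $J_j$ are disjoint, so we can add $\tau_j$ to all $t_a$ with $a\in J_j$, simultaneously for all $j$. This replaces $B_j$ by $B_j+\tau_j$ and preserves the distribution of $t$. Averaging over independent uniform $\tau_j$ gives
$$g=\mathbb E_t\,\mathbb E_{\mathcal J_i}\prod_{j=1}^{M_i}F_i(B_j).$$
This is a uniform average over $|\mathcal J_i|\,|G_i|^{A_i}$ choices, and that number divides $D_i$.

For (c), the definition of $g$ is an average of integer polynomials over the same choices. Moreover, the denominator $|G_{i-1}|=A_i|G_i|$ of $F_{i-1}(B)$ divides $D_i$. $\square$

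*Proof of Theorem 1.* All implied constants may depend on $\delta$, but not on $r$, $\varepsilon$ or $H$.

**Parameters.** Let $\eta=1/576$. For $M=2\mu$, Lemma 1 gives $A=O(\mu^2\log^2\mu)$. Fix an integer $\mu\ge2$, depending only on $\delta$, for which $A\le\mu^{2+\delta/2}$. Put
$$d_1=2\lceil\log_2(8/\varepsilon)\rceil,\qquad d_{i+1}=\mu d_i,$$
and let $L\ge1$ be the least index with $d_L>r$. All $d_i$ are even.

In the first round we use $(M_1,\eta_1)=(d_1,\varepsilon/4)$. In all later rounds we use $(M_i,\eta_i)=(2\mu,\eta)$, so that $A_i=A$. Define $Q_1=D_1$ and $Q_{i+1}=Q_iD_{i+1}^{d_i}$.

**The invariant.** We show that for $i=1,\dots,L$ there is a finite decomposition
$$1-\frac1{|U|}\sum_{u\in U}z_u=R_i+\sum_\alpha P_\alpha\prod_{j=1}^{d_i}F_i(B_{\alpha,j})\tag{3}$$
with the following properties.

1. For each $\alpha$, the $i$-blocks $B_{\alpha,j}$ have pairwise disjoint regions, and $P_\alpha$ is a multilinear polynomial in variables outside these regions.
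2. $\sum_\alpha\|P_\alpha\|\le12^{d_i/2}$.
3. $R_i$ has no constant term, and $\|R_i\|\le\varepsilon/4+\sum_{j<i}2^{-d_j}$.
4. $Q_iR_i$ and all $Q_iP_\alpha$ have integer coefficients.

The left side of (3) is $F_0(\{0\})$. So the case $i=1$ is Lemma 2, with $R_1=e$ and with the convex weights as the $P_\alpha$.

Assume (3) for some $i<L$, and write $d=d_i$. Apply Lemma 2 to each factor of a summand and multiply out:
$$P_\alpha\prod_{j=1}^d(g_j+e_j)=\sum_{S\subseteq\{1,\dots,d\}}P_\alpha\prod_{j\in S}g_j\prod_{j\notin S}e_j.$$

We add all terms with $|S|<d/2$ to $R_i$, which defines $R_{i+1}$. Each of these terms contains some $e_j$, so it has no constant term. Their total norm, over all $\alpha$ and $S$, is at most
$$12^{d/2}\cdot2^d\cdot3^{d/2}\eta^{d/2}=(144\eta)^{d/2}=2^{-d}.$$
This gives property 3.

In every term with $|S|\ge d/2$, we choose $d/2$ of the $g_j$ and expand them by Lemma 2(b). Each resulting product has $(d/2)\cdot2\mu=d_{i+1}$ factors $F_{i+1}$, with pairwise disjoint regions. Its new coefficient polynomial is the product of $P_\alpha$, the convex weights, and the $d/2$ factors $g_j$ or $e_j$ that were not expanded. The old regions were disjoint, so property 1 is preserved.

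Every unexpanded factor has norm at most $3$, and the weights of each expansion sum to $1$. The new coefficient polynomials therefore have total norm at most
$$12^{d/2}\cdot2^d\cdot3^{d/2}=12^d\le12^{d_{i+1}/2},$$
which is property 2. Finally, each of the $d$ old factors contributes a denominator that divides $D_{i+1}$, whether it is expanded or not. This gives property 4.

**The tables.** Let $Q=Q_L$ and
$$\psi=1-\frac1{|U|}\sum_uz_u-R_L.$$
By (3) and property 1, $\psi$ is multilinear. It is a sum of products that each have $d_L>r$ factors vanishing at $\boldsymbol1$. Hence (2) is zero for all $|T|\le r$. Since $|U|$ divides $D_1$, the polynomial $Q\psi$ has integer coefficients.

Let $Y_0$ contain $Q\psi_x$ copies of each $x$ with $\psi_x>0$, and let $X_0$ contain $-Q\psi_x$ copies of each $x$ with $\psi_x<0$. These tables are $r$-equivalent. In particular, they have the same number $H_0$ of rows.

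Since $\psi_\emptyset=1$, the table $X_0$ has no empty row and $Y_0$ has $Q$ of them. All other positive coefficients of $\psi$ come from $-R_L$, and
$$\|R_L\|\le\varepsilon/4+2\cdot2^{-d_1}\le\varepsilon/2.$$
Thus $H_0\le(1+\varepsilon/2)Q$, and at least a fraction $1-\varepsilon/2$ of the rows of $Y_0$ is empty.

**The number of columns.** The minimality of $L$ gives $\mu^{L-1}\le\mu r$, so $L=O(\log2r)$. By Lemma 1 and $\varepsilon\ge r^{-1/2}$, we have $A_1=O(\varepsilon^{-1}\log^42r)$. Hence
$$|U|=A_1A^{L-1}\le A_1(\mu r)^{2+\delta/2}=O(r^{2+\delta}/\varepsilon).$$

**The number of rows.** We have $|G_i|=A^{L-i}$ for $i\ge1$. Since $A_1=O(\sqrt r\log^42r)$,
$$\log D_1=O(A_1\log A_1+A_1L)=O(r).$$
For $2\le i\le L$ we have $\log D_i=O(L-i+1)$ and $d_{i-1}=d_{L-1}\mu^{-(L-i)}\le r\,2^{-(L-i)}$. It follows that
$$\log Q=\log D_1+\sum_{i=2}^Ld_{i-1}\log D_i=O\Big(r+r\sum_{j\ge0}\frac{j+1}{2^j}\Big)=O(r).$$

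Choose $C$ large enough for the bound on the columns, and such that $C^r\ge4Q/\varepsilon$ for all admissible $r$ and $\varepsilon$. Given $H\ge C^r$, take $\lfloor H/H_0\rfloor$ copies of $X_0$ and of $Y_0$. Fill both tables up to $H$ rows with copies of the same nonempty row. This adds fewer than $H_0\le\varepsilon H/2$ rows, so $Y$ has at least $(1-\varepsilon/2)^2H\ge(1-\varepsilon)H$ empty rows. $\square$

### 3.4 Upper Bounds on the Lookahead Needed

The next lemma shows that Theorem 2 leaves little room for improvement. Both arguments are known, and we only translate them to the present setting. Part (a) goes back to [KLS96, CG02], and part (b) is the Chebyshev argument of [LN90].

**Lemma 3.** *(a) If $m_i(s)<2^r$ for all $i$, then $oe^{[r]}(s)=\mathrm{opt}(s)$.*

*(b) For Piatetsky-Shapiro on a null database, $oe^{[r,k]}(\emptyset)\le oe^*(\emptyset)/(1+r^2/k)$ for every integer $k\ge1$.*

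*Proof.* (a) Suppose that two databases give $s$ the same $r$-view but differ in $m_i(s\cup T)$ for some class $i$. Choose $T$ minimal, so that $|T|\ge r+1$, and let $d\ne0$ be the difference.

Sort the rows of class $i$ in $s$ by the set $V\subseteq T$ of terms that they violate. By inclusion-exclusion and the minimality of $T$, the two counts for $V$ differ by $(-1)^{|V|}d$. This is positive for $2^{|T|-1}$ sets $V$. Hence $m_i(s)\ge2^r$, a contradiction.

(b) Take a database with the same $r$-view and a description $s'$ of at most $k$ terms. Let $s'$ select fractions $\alpha$ and $\beta$ of the two classes, so that $q(s')=(\alpha-\beta)\,oe^*(\emptyset)$.

Let $w$ be the number of terms of $s'$ that a row violates. Put $f(w)=T_r(1+2(1-w)/k)$, where $T_r$ is the Chebyshev polynomial of degree $r$. Then $|f(w)|\le1$ for $1\le w\le k$, and $f(0)\ge1+2r^2/k$. As a function of the row, $f(w)$ is a linear combination of conjunctions of at most $r$ terms. It therefore has the same mean in both classes, which gives
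$$\alpha f(0)-(1-\alpha)\le\beta f(0)+(1-\beta).$$
It follows that $(\alpha-\beta)(f(0)+1)\le2$. $\square$

**Corollary 2.** *For Piatetsky-Shapiro and even $N$, let $r^*(N,k)$ be the least $r$ such that $oe^{[r,k]}(\emptyset)\le\frac12oe^*(\emptyset)$ on every null database with $N$ rows. For every fixed $\delta>0$,*
$$\Omega\big(\min\{\log N,\ k^{1/(2+\delta)}\}\big)\le r^*(N,k)\le\min\{\log_2N,\ \lceil\sqrt k\,\rceil\}.$$
*In particular, $r^*(N,k)=\Theta(\log N)$ if $k\ge(\log N)^{2+\delta}$.*

*Proof.* The upper bound follows from Lemma 3. For the lower bound, apply Theorem 2 with $c=2$, $m_i=N_i=1$ and $\varepsilon=1/3$. It shows that $r^*(N,k)>r$ whenever $r\ge9$, $N\ge2C^r$ and $k\ge3Cr^{2+\delta}$. If there is no such $r$, the minimum is bounded and the trivial bound $r^*\ge1$ suffices. $\square$

## 4 Lookahead of One or Two Terms

The size of the $r$-view grows quickly with $r$, so the cases $r=1$ and $r=2$ are of particular interest. In this section we use Piatetsky-Shapiro and impose no depth limit.

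In a null database with $H$ rows per class, $oe^*(\emptyset)=H/2$, and each row contributes $\pm1/2$ to the quality. We measure the guaranteed gain of lookahead $r$ in rows:
$$\gamma_r(H)=\min\ 2\big(oe^*(\emptyset)-oe^{[r]}(\emptyset)\big).$$
The minimum is over all such databases, with any number of attributes. An exact estimate would gain $H$ rows.

**Theorem 3.** *We have $\gamma_1(H)=1$ for all $H\ge1$, and $\gamma_2(H)=(2+o(1))\sqrt H$ as $H\to\infty$.*

*Proof.* We claim that $\gamma_r(H)$ is the minimum of $\Delta+\Delta'$ over all $r$-equivalent tables $X,Y$ with $H$ rows. Here $\Delta$ counts the nonempty rows of $Y$, and $\Delta'$ counts the empty rows of $X$.

Given such tables, use $X$ for both classes. Replacing $X$ by $Y$ in the first class preserves the view and creates a subgroup of quality $(H-\Delta-\Delta')/2$. Conversely, take a description in a database that has the $r$-view of a null database. Recording for each row the set of terms that it violates turns the two classes into $r$-equivalent tables $Y$ and $X$. The quality of the description is again $(H-\Delta-\Delta')/2$. This proves the claim.

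**Lookahead one.** Let $|U|=H$. Let $X$ consist of all singletons, and let $Y$ consist of $U$ and $H-1$ empty rows. Then $\Delta+\Delta'=1$. The value $0$ is impossible, because $\Delta=0$ forces $\Delta'=H$.

**Lookahead two, upper bound.** Take a Hadamard matrix of order $4t$ whose first row and first column consist of ones. Delete the first column, and turn every row into the set of its negative positions. This gives $4t-1$ nonempty rows over $4t-1$ columns. Each column occurs in $2t$ rows, and each pair of columns occurs in $t$ rows. Adding empty rows, we obtain a table $Y$ with $4t^2$ rows.

Let $X$ consist of $t$ copies of $U$ and $t$ copies of every singleton. It also has $4t^2$ rows, and it is $2$-equivalent to $Y$. So $H=4t^2$ admits $\Delta<2\sqrt H$ and $\Delta'=0$. The same is trivially true for $H=1$.

Concatenating pairs of tables adds their values of $H$ and of $\Delta$. Hadamard matrices exist for all powers of two, so writing $H$ in base $4$ gives $\gamma_2(H)\le12\sqrt H$. They also exist in order $p+1$ for every prime $p\equiv3\pmod4$ [Pal33]. By the prime number theorem for arithmetic progressions, one such matrix accounts for all but $o(H)$ of the $H$ rows. The remaining rows cost $o(\sqrt H)$.

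**Lookahead two, lower bound.** Regard the columns of both tables as $0/1$ vectors. By $2$-equivalence, the two families have the same Gram matrix. After dropping empty rows, the columns of $Y$ lie in $\{0,1\}^\Delta$.

Order $U$, and let $n_u$ be the number of rows of $X$ whose smallest element is $u$. Then $\sum_un_u=H-\Delta'$ and $n_u\le\Delta$. In $X$, column $u$ has squared distance at least $n_u$ from the span of the earlier columns. Hence the Gram determinant $\Gamma(V)$ of any set $V$ of columns is at least $\prod_{u\in V}n_u$. In particular, at most $\Delta$ of the $n_u$ are positive.

For an upper bound on $\Gamma(V)$, append a zero to the columns of $Y$ in $V$ and add the vector $(\frac12,\dots,\frac12)\in\mathbb R^{\Delta+1}$. This multiplies the Gram determinant by at least $1/4$. Subtracting the new vector from the others preserves the determinant and makes all entries $\pm\frac12$. Hadamard's inequality now gives
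$$\prod_{u\in V}n_u\le\Gamma(V)\le(\Delta+1)\Big(\frac{\Delta+1}4\Big)^{|V|}.$$

Put $\xi_u=4n_u/(\Delta+1)$ and $V=\{u:\xi_u>1\}$. Then $\sum_{u\in V}\ln\xi_u\le\ln(\Delta+1)$. Since $\xi-1\le3\ln\xi$ on $[1,4]$, we obtain
$$H-\Delta'\le\frac{\Delta+1}4\big(\Delta+3\ln(\Delta+1)\big).$$
Therefore $\Delta+\Delta'\ge(2-o(1))\sqrt H$. $\square$

**An Example.** Take $t=2$. The table $X$ has seven columns and sixteen rows: two copies of the full row and two copies of each singleton. The table $Y$ consists of the complements of the seven lines of the Fano plane and nine empty rows.

If both classes are copies of $X$, every subgroup has quality $0$ and the tight estimate is $8$. No estimate with lookahead two can return less than $4.5$. For $t=16$ the database has $63$ attributes and $2048$ rows. The tight estimate is then $512$, and lookahead two cannot bring it below $480.5$.

## 5 Summary and Discussion

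We have studied how far the tight estimates of [GRW08] can be improved by using the class counts of short refinements. In the worst case, and for a depth limit of at least $(\log N)^{2+\delta}$, even halving the Piatetsky-Shapiro estimate on a null database requires lookahead $\Theta(\log N)$. Up to a constant factor, this is the lookahead that reveals all the data. The lower bound extends to Split, Gini and $\chi^2$, and to arbitrary fixed class proportions.

These are worst-case statements, and lookahead may well pay off on particular datasets. They also do not cover estimates that read the individual rows of the subgroup or count long refinements. Other work on optimistic estimates has pursued faster multi-class prune tests [NK05], bounds that use further information from the search [NGD09], and tight estimates for numeric targets [BGGV17].

Equivalent tables have been studied under several names. They are the extremal objects of approximate inclusion-exclusion [LN90, KLS96], and they correspond to dual polynomials for the AND function [NSz94, BMTW19]. As distributions they are called $r$-wise indistinguishable [BIVW16]. The work closest to Theorem 1 is [BDF+22], which makes such distributions simple in the sense of being samplable by small decision trees or low-degree polynomial maps.

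In that language, Theorem 1 with $H$ a power of two gives $r$-wise indistinguishable distributions that are sampled exactly from $O(r)$ random bits and that OR distinguishes with advantage $1-\varepsilon$, for any $\varepsilon\ge r^{-1/2}$. It also gives a visual secret sharing scheme [NS94] with pixel expansion $2^{O(r)}$, in which any $r$ shares reveal nothing and all shares together have contrast $1-\varepsilon$. By the proof of Lemma 3(a), the term $O(r)$ is optimal in both statements.

Three questions remain open. The first is the best constant $C$ in Theorem 1, for which our proof gives a very large value. The second is whether $2^{O(r)}$ rows are compatible with exactly $O(r^2)$ columns. The third is the order of growth of $\gamma_r(H)$ for fixed $r\ge3$.

## A Proof of Lemma 1

We first choose the sizes of the sets $J_j$, working with a single variable $y$. We then bound their total size and symmetrize. Put
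$$b=\lceil12M\Lambda/\eta\rceil,\qquad\sigma=1/b,\qquad\theta=1-\sigma,\qquad A=1+6bM\Lambda.$$
Since $b\le13M\Lambda/\eta$, we have $A\le80M^2\Lambda^2/\eta$. Since $\Lambda\ge3$, it follows that $1+\ln A\le2+4\Lambda\le4\Lambda^2$.

### A.1 Geometric Sizes

Consider independent trials with success probability $\sigma$. Let $\ell_1=1$, and let $\ell_2,\dots,\ell_M$ be the successive waiting times for the first $M-1$ successes. For $j\ge2$,
$$\mathbb E(1-y^{\ell_j})=\frac{1-y}{1-\theta y}=:\varphi(y).$$
Hence $g_\infty:=\mathbb E\prod_{j=1}^M(1-y^{\ell_j})$ equals $(1-y)\varphi^{M-1}$. From $(1-y)(1-\varphi)=\sigma y\varphi$ we get
$$1-y-g_\infty=\sigma y\,S(\varphi(y)),\qquad S(w)=w+w^2+\dots+w^{M-1}.$$
Write $S(\varphi(y))=\sum_{n\ge0}\beta_ny^n$. Then $\beta_0=M-1$.

We bound the other coefficients by the conformal invariance of the Dirichlet integral. The Möbius map $\varphi$ sends the unit disc injectively onto the disc with diameter $[0,\rho]$, where $\rho=2/(1+\theta)\le1+\sigma$. Therefore
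$$\sum_{n\ge1}n\beta_n^2=\frac1\pi\iint_{|y|<1}|(S\circ\varphi)'|^2\le\frac1\pi\iint_{|w|<\rho}|S'|^2=\sum_{j=1}^{M-1}j\rho^{2j}\le\frac{M^2}2\exp(2\sigma M)\le M^2.$$
By the Cauchy-Schwarz inequality,
$$\sum_{n<A}|\beta_n|\le M+M\sqrt{1+\ln A}\le3M\Lambda.$$
So the part of $1-y-g_\infty$ of degree at most $A$ has norm at most $3\sigma M\Lambda\le\eta/4$.

### A.2 Truncation and Symmetrization

The event $\sum_j\ell_j>A$ occurs exactly when the number $W$ of successes in the first $A-1$ trials is less than $M-1$. Its probability is at most
$$2^M\,\mathbb E\,2^{-W}=2^M(1-\sigma/2)^{A-1}\le2^M\exp(-3M\Lambda).$$
On this event, replace all $\ell_j$ by $1$. Let $g=\mathbb E\prod_j(1-y^{\ell_j})$ for the modified sizes, which always satisfy $\sum_j\ell_j\le A$. Each product has norm at most $2^M$, so
$$\|g-g_\infty\|\le2\cdot4^M\exp(-3M\Lambda)\le2\exp(-\Lambda)\le\eta/4.$$
Since $1-y-g$ has degree at most $A$, the two bounds together give $\|1-y-g\|\le\eta/2$.

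Finally, arrange $\mathbb Z_A$ in a uniformly random order, and let $J_1,\dots,J_M$ be consecutive segments of lengths $\ell_1,\dots,\ell_M$. The modified sizes depend only on the first $A-1$ trials, each of which can be realized with $b$ equally likely outcomes. The tuple is therefore a uniform entry of a list of length $b^{A-1}A!\le A^{2A}$.

For this list, the polynomial in the statement of the lemma is multilinear and symmetric. All its monomials of a given degree have the same coefficient, so setting every $y_a$ equal to $y$ preserves its norm. The result is $1-y-g$, whose norm is at most $\eta$. $\square$
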